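\documentclass[reqno]{llncs}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}

\begin{document}

\title{On the Approximability of Sparse Wasserstein Barycenters\\ with Indivisible Mass in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Finding the best Wasserstein barycenter that consists of a given number of equal, indivisible particles is NP-hard already for three measures in the plane. We show that the planar problem has a deterministic approximation scheme. Given $m$ measures with $n$ support points and arbitrary rational data, it places $M$ particles on at most $N$ sites, at cost at most $1+\varepsilon$ times the optimum, in time $2^{(m\log(2nM)/\varepsilon)^{O(1)}}$ times a polynomial in the input size. No constraint is relaxed. For up to polylogarithmically many measures, this gives quasi-polynomial schemes for free-support barycenters with equal weights, for multi-index assignment with squared Euclidean costs, and for fair $k$-means with exact group proportions and integral assignments. The proof encodes the transport by functions on the faces of a grid. It cuts the grid along shortest paths of a dual metric in which length measures mass flux. A list of metrics that contains a suitable one can be computed without knowledge of the optimal transport.
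\end{abstract}

\section{Introduction}

Averaging probability measures is a basic task in statistics, imaging, and location planning. Optimal transport provides an average that respects the positions of the mass. For two finitely supported measures $P,P'$ of equal total mass, the squared Wasserstein distance is
\[ W_2(P,P')^2=\min_\pi\sum_{x,y}\pi(x,y)\,|x-y|^2, \]
where $\pi$ ranges over the {\em transport plans}, the nonnegative matrices with marginals $P$ and $P'$. In this paper, we study averages that have to be assembled from whole particles.

\subsection{Discrete Barycenters}

Let $P_1,\dots,P_m$ be probability measures with $n$ support points in total, and let $\lambda_1,\dots,\lambda_m$ be positive weights of sum one. A {\em barycenter} \cite{ac} minimizes
\[ \phi(P)=\sum_{i=1}^m\lambda_iW_2(P,P_i)^2 . \]
There is always one with at most $n-m+1$ support points \cite{abm}. Altschuler and Boix-Adser\`a showed that it can be found in polynomial time in fixed dimension \cite{ab1}, and that the problem is NP-hard when the dimension is part of the input \cite{ab2}.

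\subsection{Sparse Barycenters with Indivisible Mass}

Even when each $P_i$ is uniform on $M$ points, no barycenter need be of this form. Many applications require it nonetheless: the average of point clouds should be a point cloud, and a person should belong to only one cluster. Equal particles are also a standard model for free-support computations \cite{cd}. We call a measure {\em feasible} if it has the form $\frac1M\sum_{j=1}^M\delta_{y_j}$, where the {\em particles} $y_j\in\R^2$ occupy at most $N$ distinct {\em sites}.

\medskip
\noindent{\bf Indivisible Barycenter Problem [IBP]}

\noindent{\bf Input:} Measures $P_1,\dots,P_m$ in $\Q^2$ with rational masses, rational weights $\lambda$, integers $1\le N\le M$

\noindent{\bf Output:} A feasible measure $P$ that minimizes $\phi(P)$
\medskip

We write $\OPT$ for the minimum and $L$ for the encoding size of the input. Borgwardt and Patterson \cite{bp} proved NP-hardness for three uniform measures on $M$ points each and $N=M$; these are the hard instances of their problem UC3P. Their triples have costs in $\frac19\Z$ and their threshold is $50/9$, so there is no fully polynomial approximation scheme unless P $=$ NP.

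To our knowledge, for $m\ge3$ and unbounded $N$, no ratio close to one was known in polynomial or quasi-polynomial time. For uniform measures on $M=N$ points and equal weights, Kuroki and Matsui \cite{km} obtain the ratio $5/2-3/m$. For $N\le M$, the same input describes fair $k$-means with groups of equal size, where the ratios $9+\varepsilon$ \cite{bfls} and $8+\varepsilon$ \cite{smyd} are known in fixed dimension, as are schemes exponential in $N$ \cite{bfls}. Groups of unequal size lead to capacitated clustering \cite{bercea}. If the masses of the $N$ sites are unrestricted, the best ratio in fixed dimension is $3+\varepsilon$ \cite{cmsd}.

The closest approximation schemes are the quasi-polynomial ones of Wu, Feng, and Wang \cite{wfw} for fair $k$-median, where distances are not squared, and of Cohen-Addad \cite{ca} for uniformly capacitated clustering, where there is a single measure. Both are stated for doubling metrics and use random dissections with portals \cite{arr}. We use neither result.

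\subsection{Outline of the Paper}

Section \ref{sec:res} states the results and reduces them to three theorems. Section \ref{sec:relax} introduces a relaxation on a grid and converts its solutions to feasible measures. Section \ref{sec:diss} constructs separators and gives the algorithm. Section \ref{sec:fit} shows that the algorithm has a near-optimal solution available. Open questions follow in Section \ref{sec:open}.

\section{Results and the Strategy of the Proof}\label{sec:res}

\subsection{Results}

\begin{theorem}\label{thm:main}
Given an instance of IBP and $\varepsilon\in(0,1)$, a feasible measure $P$ with $\phi(P)\le(1+\varepsilon)\OPT$ can be computed deterministically in time
\[ 2^{(m\log(2nM)/\varepsilon)^{O(1)}}\cdot L^{O(1)}. \]
\end{theorem}

The implied constants are absolute. For fixed $\varepsilon$ and $M\le n^{O(1)}$, the time is quasi-polynomial as long as $m\le(\log n)^{O(1)}$. In particular, the problem shown to be hard in \cite{bp} is not APX-hard, unless NP has quasi-polynomial algorithms. The choice $N=M$ is the free-support barycenter problem with equal weights. Two further special cases are purely combinatorial.

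\begin{corollary}
Let $X_1,\dots,X_m$ be lists of points in $\Q^2$, with $n$ points in total. Each of the following problems can be approximated within $1+\varepsilon$ in time $2^{(m\log(2n)/\varepsilon)^{O(1)}}L^{O(1)}$.
\begin{enumerate}
\item {\em Multi-index assignment.} For lists of equal length, partition the points into tuples with one point from each list, minimizing the sum of the squared distances within tuples.
\item {\em Exactly fair $k$-means.} Partition the points into at most $k$ clusters, in each of which the share of $X_i$ is exactly $|X_i|/n$, minimizing the $k$-means cost.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $P_i$ be uniform on $X_i$, let $\lambda_i=|X_i|/n$, and let $M=\gcd_i|X_i|$. A fair cluster contains the same fraction of every list, and this fraction is a multiple of $1/M$. Conversely, by the integrality of transportation polytopes, a feasible $P$ has optimal plans that split no input point. Thus the second problem is IBP with $N=\min(k,M)$ and cost $n\phi$. The first is the case $N=M$, because the squared distances within a tuple sum to $m$ times the squared distances to its mean. \qed
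\end{proof}

\subsection{Strategy of the Proof}

As in \cite{ca}, we improve a known solution repeatedly.

\begin{proposition}\label{prop}
Given a feasible $P_0$ and $\Phi=\phi(P_0)>0$, a feasible $P$ with $\phi(P)\le\OPT+\varepsilon\Phi$ can be computed within the time bound of Theorem \ref{thm:main}, where $L$ includes the size of $P_0$.
\end{proposition}

With squared distances, mass travels almost for free along a dense chain of points, up to a capacity set by the mass of the chain. A straight cut may cross many such chains, and rerouting them through a few portals may be very expensive. Our cuts therefore follow the transport itself.

We describe the transport by $m$ flows in a grid, from $P_0$ to each $P_i$. A {\em relaxed solution} explains most of these flows by {\em stars} and {\em links}, which are charged at their true cost. It pays a large penalty for the remainder. A {\em dissection} is a recursive partition of the grid that prescribes the flows on every cut, with each cut taken from a computable list. A relaxed solution {\em fits} a dissection if it has these flows and each cut splits few stars and links. The precise definitions are in Sections \ref{sec:relax} and \ref{sec:diss}. For instances normalized as in Lemma \ref{lm:norm}, we prove the following.

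\begin{theorem}[Rounding]\label{thm:round}
From a relaxed solution of value $v\le3\Phi$, one can compute a feasible $P$ with $\phi(P)\le v+\varepsilon\Phi$, in time polynomial in the sizes of the grid and the data.
\end{theorem}

\begin{theorem}[Search]\label{thm:search}
Among the relaxed solutions that fit a dissection, one of least value can be found within the time bound of Theorem \ref{thm:main}.
\end{theorem}

\begin{theorem}[Structure]\label{thm:fit}
Some relaxed solution of value at most $\OPT+\varepsilon\Phi$ fits a dissection.
\end{theorem}

Together with Lemma \ref{lm:norm}, these give Proposition \ref{prop} after rescaling $\varepsilon$.

\begin{proof}[of Theorem \ref{thm:main}]
If all $P_i$ equal one feasible measure, return it. Otherwise $\OPT\ge2^{-L^{O(1)}}$. If two inputs differ, this follows from the triangle inequality. If all equal an infeasible measure, consider the open balls around its support points whose radius is half their minimum distance. Every feasible measure has the wrong mass in one of them, by at least $2^{-L^{O(1)}}$.

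Start with all particles at one input point. Apply Proposition \ref{prop} with $\varepsilon/4$ in place of $\varepsilon$ until the cost fails to halve. This takes $L^{O(1)}$ rounds, and the coordinates lie on grids of polynomial encoding size. The last output satisfies $\phi(P)\le\OPT+\frac\varepsilon2\phi(P)$. \qed
\end{proof}

Several ingredients have earlier sources. Separators from Voronoi diagrams of a net are due to Adamaszek, Har-Peled, and Wiese \cite{ahw} and, in planar graphs, to \cite{mp,plw}. Related separators for planar metrics appear in \cite{clpp}. Face potentials for planar flows go back to Hassin \cite{hassin}. Falling back on a known solution near a cut, and exchanging sites to make room for it, follow \cite{arya,ca,cfs}. The new steps are the flux metric and its computation in advance (Section \ref{sec:diss}), the truncation of face potentials in this metric (Section \ref{sec:fit}), and the relaxation that connects them to quadratic transport.

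\section{A Relaxation on the Grid Graph $G$}\label{sec:relax}

\subsection{Construction of the Graph $G$}

From now on all masses, and hence all costs, are multiplied by $M$. Particles have mass one. Let $B$ be the least power of two above $(C_0m\log(2nM)/\varepsilon)^2$. We use parameters
\[ B\ll\kappa\ll1/\eta\ll\Theta\ll1/\delta\ll K, \]
each a sufficiently large constant integer power of the preceding one. The constant $C_0$ is chosen last. We write $X\lesssim Y$ if $X\le B^cY$ for an absolute $c$ that does not depend on these powers.

\begin{lemma}\label{lm:norm}
It suffices to achieve the bound of Proposition \ref{prop} under the following assumptions.
\begin{enumerate}
\item $\lambda_i\ge1/B$, $\sum_i\lambda_i\le1$, $\phi(P_0)\le2\Phi$, and $KM\le\Phi\le4KM$.
\item For a power of two $\Delta$ with $nMK\le\Delta\le(nMB)^{O(1)}$, all masses are multiples of $1/\Delta$. The measures $P_0,\dots,P_m$ are supported on integer points in the central square of side $\Delta/1000$ of $[0,\Delta]^2$.
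\end{enumerate}
\end{lemma}

\begin{proof}
Each of the first three modifications changes $\phi$ by a constant plus $O(\varepsilon\Phi)$ on all feasible $P$ that have cost $O(\Phi)$ before or after it. Such $P$ satisfy $W_2(P,P_0)^2=O(m\Phi)$, since some weight is at least $1/m$.

{\em Weights.} Delete the measures with $\lambda_i<1/B$. The square root of their contribution is at most $\sqrt\Phi$ at $P_0$. At $P$ it differs from this by at most $\sqrt{m/B}\,W_2(P,P_0)=O(\varepsilon\sqrt\Phi)$.

{\em Masses.} Let $\Delta_0$ be the least power of two above $n^2MK$. Take an optimal plan $\pi$ from the particles of $P_0$ to $P_i$. Round its entries down to multiples of $1/\Delta_0$, so that $\pi=\pi'+\pi''$ with $\pi''$ of mass $\beta\le nM/\Delta_0$. For each particle, move its share of $\pi''$ to its shortest edge in $\supp(\pi)$, and replace $P_i$ by the new marginal. The new plan is no more expensive, and it is optimal by complementary slackness.

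Match the particles of $P$ optimally to those of $P_0$. Each moves by at most $D=O(\sqrt{m\Phi})$. Let $c$ and $c_0$ be the two cost matrices, and let $\sigma$ be optimal for $c$ with the marginals of $\pi$. Decompose $\sigma-\pi$ conformally into cycles. By undoing cycles of total weight at most $\beta$, we obtain a plan $\sigma-z\ge\pi''$. Here $\|z\|_1\le2n\beta$, $|z|\le\pi+\sigma$, and $\langle c_0,z\rangle\ge0$. Since $|c-c_0|\le2D\sqrt{c_0}+D^2$, the Cauchy--Schwarz inequality bounds the increase in cost by
\[ |\langle c-c_0,z\rangle|\le2D\sqrt{2n\beta\,\langle c_0,\pi+\sigma\rangle}+2n\beta D^2\lesssim\Phi/\sqrt K . \]
The same bound holds for $|\langle c-c_0,\pi''\rangle|$. Up to this error, $W_2(P,P_i)^2$ is thus a constant plus the optimal $c$-cost between the marginals of $\pi'$. The argument applies equally to the new measure, with the same $\pi'$.

{\em Coordinates.} Scale by a power of two so that $KM\le\Phi\le4KM$, and round all points to integers. Distances $W_2$ change by $O(\sqrt M)$.

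{\em Empty strips.} Optimal plans can be taken with entries in $\Z/\Delta_0$. At cost at most $4\Phi$, their edges have length at most $D'=\lceil\sqrt{4B\Phi\Delta_0}\rceil$. Shrink every horizontal or vertical strip that is free of input points and wider than $3D'$ to width $3D'$. No site serves points on both sides of such a strip. Solutions of cost at most $4\Phi$ therefore transfer in both directions by translating their sites. Finally choose $\Delta\ge\Delta_0$ large enough. \qed
\end{proof}

Let $G$ be the unit grid on $[0,\Delta]^2$, and let $\tau=\Delta^{-10}$. Note that $\log\Delta=O(\sqrt B)$ and $W_2(P_i,P_j)^2\lesssim\Phi$. Unless stated otherwise, a particle is a particle of $P_0$.

The phrase {\em within distance} refers to the maximum norm. Put $\mu=P_0+\dots+P_m$, and let $\mu(A,s)$ be the mass within distance $s$ of $A$. A {\em scale} is a power of two $r$ with $1\le r\le\Delta$. The grid of spacing $r$ consists of {\em $r$-lines}, {\em $r$-vertices}, and {\em $r$-edges}. We write $\fl xr$ for $x$ rounded down to an $r$-vertex.

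A {\em cell} $Z$ is a half-open square of the grid of spacing $s$, for a scale $s\le\Delta/32$. Put $r(Z)=32s$, and fix an $r(Z)$-vertex $u(Z)$ nearest to the lower left corner of $Z$. The cell is {\em minor} if $P_0(Z)\le\delta\mu(u(Z),4r(Z))$.

\subsection{Flows, Stars, and Links}

Flows on $G$ take values in $\tau\Z$, and $\partial J$ denotes inflow minus outflow. The path from $u$ to $v$ that runs first horizontally and then vertically is written $[u,v]$, as is the unit flow along it. For an edge $e$ of $G$ and $t\ge0$, let
\[ \psi_e(t)=\min_{r,s}\Big(s+\frac{s^2\,t}{r\,\mu(e,s)}\Big). \]
The minimum is over scales $r$ such that $e$ lies on an $r$-line, and powers of two $s\in[r,\Delta^2]$ with $\mu(e,s)>0$. Define $c_e(j\tau)=\tau\sum_{h=1}^{|j|}\psi_e(h\tau)$ and interpolate linearly. As $\psi_e$ is positive, increasing, and concave, $c_e$ is convex. For arguments in $\tau\Z$ we have
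\begin{equation}\label{eq:c}
\tfrac12|t|\psi_e(|t|)\le c_e(t)\le|t|\psi_e(|t|),\qquad c_e(t_1+\dots+t_j)\le2j^2\sum_hc_e(t_h).
\end{equation}
If $e$ lies on an $r$-line and $\theta\in[1,\Theta]$ is a power of two, the choice $s=\theta r$ shows that
\begin{equation}\label{eq:up}
|t|\le\theta\mu(e,\theta r)\quad\Longrightarrow\quad c_e(t)\le2\theta^3r|t|.
\end{equation}

There are two kinds of {\em objects}. All masses in them are multiples of $\tau$ and at most $M$.

A {\em link} has a color $i\ge1$, a scale $r$, a mass $a$, and two distinct $r$-vertices $v,v'$. It carries the flow $a[v,v']$ in color $i$. It {\em requests} mass $a$ at $(v,r)$.

A {\em star} has a scale $r$, an $r$-vertex $u$ called its {\em hub}, and a positive integer mass $a$. It has measures $\alpha_0,\dots,\alpha_m$ of mass $a$ on the $r$-vertices within distance $\Theta r$ of $u$, where $\alpha_0$ is integral. In color $i\ge1$ it carries the flow $\sum_v(\alpha_i(v)-\alpha_0(v))[u,v]$. At each $v\in\supp(\alpha_0)$, it either {\em draws} $\alpha_0(v)$ particles within distance $r$ of $v$, or requests mass $\alpha_0(v)$ at $(v,r)$. In addition, it either {\em uses} a site within distance $r$ of $u$, or requests mass $a$ at $(u,r)$.

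The {\em body} of a link is its path. The body of a star is the subgraph of $G$ formed by its paths $[u,v]$, $v\in\bigcup_i\supp(\alpha_i)$, and by full squares of radius $r$. There is one square around each $v$ at which it draws, and one around $u$ if it uses a site. We require that a body contain an edge. The {\em frame} is the part of the body on $r$-lines. It is connected.

\begin{definition}
A {\em relaxed solution} consists of a set $C$ of at most $N$ sites in $G$, flows $J_1,\dots,J_m$ with $\partial J_i=P_i-P_0$, and a collection of objects that use only sites in $C$, subject to two rules.
\begin{enumerate}
\item Every particle is either drawn exactly once or {\em parked}. It may be parked at radius $0$ if it lies on a site, and at radius $r(Z)$ if it lies in a minor cell $Z$.
\item The total mass requested at $(v,r)$ is at most $\kappa^{-2}\mu(v,4r)$.
\end{enumerate}
\end{definition}

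Let $T_i$ be the sum of $\sum_v\alpha_i(v)|v-u|^2$ over the stars and of $a|v-v'|^2$ over the links of color $i$. The {\em residual} $g_i$ is $J_i$ minus the flows that the objects carry in color $i$. The {\em value} of the relaxed solution is
\[ \sum_{i=1}^m\lambda_iT_i+\frac{T_0}\kappa+\kappa E,\qquad E=\sum_{\text{objects}}ar^2+\sum_{\text{parked}}(\text{radius})^2+\sum_{i,e}c_e(g_i(e)). \]

\subsection{From a Relaxed Solution to a Measure}

Requests are small compared to the mass around them, so they can be spread thinly.

\begin{lemma}\label{lm:spread}
Suppose that masses $t_{v,r}\le\beta\mu(v,4r)$ are placed at the $r$-vertices $v$, for all scales $r$. They can be transported to the particles so that each particle receives mass $\lesssim\beta$, at a quadratic cost $\lesssim\sum t_{v,r}r^2+\beta\Phi$.
\end{lemma}

\begin{proof}
Spread $t_{v,r}$ proportionally over the part of $\mu$ within distance $4r$ of $v$. The result is at most $O(\beta\log\Delta)\mu$. Move it on along optimal plans from each $P_j$ to $P_0$. \qed
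\end{proof}

The next lemma justifies the edge costs. It allows a residual flow to turn at any vertex, whether or not there is mass there.

\begin{lemma}\label{lm:repair}
Let $X$ be a finitely supported nonnegative measure with $X-P_i=-\partial g+\sum_x\sigma_x$. Here $x$ runs over the particles, and $\sigma_x$ is a signed measure of total mass zero and variation at most $6$. If
$\sum_ec_e(g(e))+\sum_x\int|y-x|^2\,d|\sigma_x|(y)\le E'$,
then $W_2(X,P_i)^2\lesssim E'+\sqrt{E'\Phi}$.
\end{lemma}

\begin{proof}
Write $W=W_2(X,P_i)$. By linear programming duality, there is a convex $F$ with $y$ a subgradient of $F$ at $z$ for all pairs $(z,y)$ of an optimal plan from $P_i$ to $X$. Its Moreau envelope $H(p)=\min_z(F(z)+|z-p|^2/2)$ is differentiable, satisfies $\nabla H(z+y)=y$ on these pairs, and $2\nabla H-\mathrm{id}$ is $1$-Lipschitz \cite{minty,moreau}.

Put $\chi(p)=H(2p)-|p|^2$ and $h=|\nabla\chi|$. Then $\nabla\chi$ is $2$-Lipschitz and equals $y-z$ at $(z+y)/2$. Integration along the segment gives $\chi(y)-\chi(z)\ge|y-z|^2/2$. Also $h(z)\le2|y-z|$. Therefore
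\[ W^2\le2\int\chi\,d(X-P_i),\qquad A:=\int h^2\,d\mu\lesssim W^2+\Phi . \]
Since $|\chi(y)-\chi(x)|\le|y-x|h(x)+|y-x|^2$, the measures $\sigma_x$ contribute at most $\sqrt{6E'A}+E'$ to the first integral.

For an edge $e$, let $(r,s)$ attain $\psi_e(|g(e)|)$, and let $A_e$ be the part of $A$ within distance $s$ of $e$. On $e$ we have $h\le O(s)+\sqrt{A_e/\mu(e,s)}$. By (\ref{eq:c}), the flow contributes at most
\[ O(E')+\Big(\sum_e\frac{s^2g(e)^2}{r\mu(e,s)}\Big)^{1/2}\Big(\sum_e\frac r{s^2}A_e\Big)^{1/2}. \]
The first sum is at most $2E'$. For fixed $(r,s)$, a point is within distance $s$ of $O(s^2/r)$ edges on $r$-lines, so the second sum is $\lesssim A$. Hence $W^2\lesssim E'+\sqrt{E'(W^2+\Phi)}$, which implies the claim. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:round}]
We have $E\le3\Phi/\kappa$, and we may assume $C\ne\emptyset$. Divide each star into $a$ {\em units}. Each has the hub $u$, the probability measures $\alpha_i/a$ for $i\ge1$, and an {\em origin} $v$, with $\alpha_0(v)$ units for each $v$. A parked particle $x$ is a unit whose hub, origin, and measures are all at $x$. Every particle now owns one unit. The other units come from requests, and we call them {\em extra}.

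Let the {\em size} of a unit be the square of its scale or parking radius, plus $|u-v|^2$, plus the second moments of its measures about $u$. The total size is $\lesssim\kappa\Phi$. Count a particle parked in a minor cell $Z$ as a request at $(u(Z),r(Z))$. Only $O(1)$ cells share this pair, so Lemma \ref{lm:spread} applies to all requests with $\beta=2\kappa^{-2}$.

{\em Sites.} Let $S$ be the sum of $\dist(u,C)^2$ over all units, and let $S'$ be the sum of $\dist(x,C)^2$ over the particles. Then $S'\lesssim\kappa\Phi+S$. Every hub is within its scale or parking radius of a site or of a request made by its unit. Lemma \ref{lm:spread} gives $S\lesssim E+\beta\Phi+\beta S'$. It follows that $S\lesssim\Phi/\kappa$.

{\em Extra units.} Assigning an extra unit with origin $v$ to a particle $x$ shall cost $|v-x|^2$ plus the size of the unit of $x$. Lemma \ref{lm:spread} gives a fractional matching of all extra units of cost $\lesssim\Phi/\kappa$. Take an integral matching of no greater cost. Each matched particle discards its unit and takes the extra one. Now exactly $M$ units remain. Denote the hub, origin, and measures of the unit of $x$ by $u_x$, $v_x$, and $\alpha_{i,x}$. The output $P$ places one particle at a site nearest to each $u_x$. It is feasible.

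{\em Links.} Fix $i$, and spread the requests of the links of color $i$ by Lemma \ref{lm:spread}. Start with the plan that sends each $u_x$ to $\alpha_{i,x}$. If mass $t$ of a link from $v$ to $v'$ is spread to $x$, redirect the part $t\alpha_{i,x}$ to $v'$. This is possible because $x$ receives total mass at most one. Let $X_i$ be the resulting target measure. The square root of the cost of this plan is at most $\sqrt{T_i}+(\sum t|u_x-v|^2)^{1/2}$, and the last sum is $\lesssim\Phi/\kappa$.

From $\partial J_i=P_i-P_0$ and the definition of $g_i$, we obtain
\[ X_i-P_i=-\partial g_i+\sum_x(\delta_{v_x}-\delta_x)+\sum_{\text{discarded}}(\delta_v-\alpha_i/a)+\sum t\,(\delta_v-\alpha_{i,x}), \]
where a discarded parked unit contributes zero. Group the terms by their particles. By the bounds on the matching and on the spreading, Lemma \ref{lm:repair} applies with $E'\lesssim\Phi/\kappa$. Thus $W_2(X_i,P_i)^2\lesssim\Phi/\sqrt\kappa$. The triangle inequality now gives
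\[ \sqrt{\phi(P)}\le\Big(\sum_i\lambda_iT_i\Big)^{1/2}+B^{O(1)}\kappa^{-1/4}\sqrt\Phi, \]
and the theorem follows from the choice of $\kappa$. \qed
\end{proof}

\section{Dissections of $G$}\label{sec:diss}

A {\em region} $R$ is a set of vertices of $G$, and $E(R)$ is the set of edges with both ends in $R$. The vertices of the dual graph are the faces of $G$, including the outer face. We identify an edge with its dual edge.

\subsection{Separators in the Flux Metric}

\begin{lemma}\label{lm:sep}
Let $|R|\ge2$. Let $\gamma_e\in\tau\Z$ be lengths of size at most $\Delta^{O(1)}$ that are positive on $E(R)$ and zero elsewhere. Let $q$ be a measure on the faces of total mass at most $V$. In time $2^{B^{O(1)}}$ one can find a {\em separator}, which consists of
\begin{itemize}
\item a partition of $R$ into two parts of size at most $2|R|/3$,
\item a set of $\lesssim K$ {\em special} edges and, for each face incident to one of them, a dual path that ends in this face, called a {\em spoke},
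\item a function $\rho\ge0$ on the faces, with values in $\tau\Z$, that is nondecreasing along spokes.
\end{itemize}
With $\rho_e$ the larger value of $\rho$ at the two faces of $e$, it has the following properties.
\begin{enumerate}
\item $\rho$ changes by at most $\gamma_e$ across $e$, and $q(\supp\rho)\lesssim V/K$.
\item Every edge between the two parts is special or lies on a spoke. On each spoke, the sum of $\gamma_e/\rho_e$ over its edges in $E(R)$ is $\lesssim1$.
\item If a full grid square lies in $R$, contains no special edge, and has its boundary in one part, then it lies in that part.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d$ be the dual shortest-path distance. Choose a nonempty set $Y$ of faces that meets every open $d$-ball of $q$-mass above $V/K^2$. By averaging, some face lies in at least a $K^{-2}$ fraction of any family of such balls. The greedy choice therefore gives $|Y|\lesssim K^2$.

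Take a spanning shortest-path forest of the dual with root set $Y$. Deleting its edges from $G$ leaves a connected planar graph $G'$ of cycle rank $|Y|-1$. Pruning leaves and suppressing vertices of degree two reduces $G'$ to $O(|Y|)$ vertices. A planar graph on $t$ vertices has treewidth $O(\sqrt t)$, and in any tree decomposition some bag leaves at most half of $R$ in each component \cite[Ch.~7]{cygan}. As degrees are at most four, there are $O(\sqrt{|Y|})$ edges of $G'$ whose removal leaves at most $|R|/2$ vertices of $R$ in each component. Find them by enumeration and declare them special. Group the components into two classes, each with at most $2|R|/3$ vertices of $R$.

The spokes are the forest paths from the roots to the faces $f_j$ of the special edges. Put
\[ \rho(f)=\max\big\{0,\ \max_j\big(d(f_j,Y)-d(f_j,f)\big)\big\}. \]
Its support is a union of $\lesssim K$ open balls that miss $Y$, which proves 1. On a spoke, $\rho=d(\cdot,Y)$. Hence the sum in 2 is at most $1+\ln(\Delta^{O(1)}/\tau)$.

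The edges of $G$ between the two classes form an even subgraph of the dual, and each is special or in the forest. If a forest edge is among them, then another one leaves the subtree below it. That edge is special, so the forest edge lies on a spoke. This proves 2. Finally, a cut edge in a square as in 3 would lie on a dual cycle of cut edges inside the square. That cycle would contain a special edge. \qed
\end{proof}

We would like $\gamma_e$ to be proportional to the flux through $e$ in an optimal solution, and $q$ to be the local cost. Both are unknown. However, the two quantities that matter are linear in them, and this allows a short list of candidates. Define the capacities
\[ b_e=\Theta\tau+\Theta\sum_{r:\ e\text{ on an }r\text{-line}}\mu(e,\Theta r). \]
For a power of two $V\in[\tau,\Delta^3]$, let $\mathcal Y(R,V)$ be the polytope of all $(w,q)$ with
\[ \tau\le w_e\le3mb_e\quad(e\in E(R)),\qquad q_f\ge\sum_{e\in E(R)\text{ on }f}c_e(w_e),\qquad\sum_fq_f\le V . \]
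An edge $e\in E(R)$ is {\em active} for a separator if $\rho_e>0$.

\begin{lemma}\label{lm:list}
In time $2^{B^{O(1)}}$ one can compute a list of separators of $R$, each with its own lengths $\gamma_e\le b_e/B$ satisfying $\sum_{e\text{ active}}c_e(\gamma_e)\le V/\sqrt K$, such that every $(w,q)\in\mathcal Y(R,V)$ has a separator in the list with
\begin{equation}\label{eq:good}
\frac{\sqrt K}V\,q(\supp\rho)+\frac1{K^2}\sum_{\text{spokes}}\ \sum_{e\in E(R)\text{ on the spoke}}\frac{w_e}{\rho_e}<1 .
\end{equation}
\end{lemma}

\begin{proof}
For a fixed separator, the left side of (\ref{eq:good}) is a linear function with coefficients at most $\Delta^{O(1)}$. Let $y_j=(w,q)$ be the point of least Euclidean norm in $\mathcal Y(R,V)$ that violates (\ref{eq:good}) for all separators found so far. Stop if there is none. This is a convex quadratic program of size $\Delta^{O(1)}$, solvable in polynomial time \cite{ktk}.

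Apply Lemma \ref{lm:sep} to $q$ and the lengths $\gamma_e=\tau\lceil w_e/(B^3\tau)\rceil$ on $E(R)$, and add the result to the list. We have $\gamma_e\le\min(w_e,b_e/B)$, so the sum of $c_e(\gamma_e)$ over the active edges is at most $q(\supp\rho)\le V/\sqrt K$. The new linear function is at most $1/2$ at $y_j$ and at least $1$ at $y_{j+1}$. Thus $|y_{j+1}-y_j|\ge\Delta^{-O(1)}$. Minimality of $y_j$ on a convex set containing $y_{j+1}$ gives $|y_{j+1}|^2\ge|y_j|^2+|y_{j+1}-y_j|^2$. All norms are at most $\Delta^{O(1)}$, so there are $\Delta^{O(1)}$ rounds. \qed
\end{proof}

\subsection{Steps and the Search}

For a function $U$ on the faces, let $\nabla^\perp U$ be the flow whose value on a directed edge is $U$ on its left minus $U$ on its right. The circulations are exactly these flows. We normalize $U$ to vanish on the outer face.

Consider a region $R$ with $|R|\ge2$, a depth $j$, and flows $\hat J_i$ with $\partial\hat J_i=P_i-P_0$. A {\em step} chooses $V$, a separator from Lemma \ref{lm:list}, and a {\em signature} for each color $i\ge1$. A signature divides the spokes into a total of at most $3K^2$ {\em segments} of consecutive faces. It also gives a value in $\tau\Z$ for the first face of each segment.

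The step then determines new flows $\hat J_i'=\hat J_i+\nabla^\perp U_i'$ subject to the following constraints.
\begin{enumerate}
\item $\hat J_i'=\hat J_i$ outside $E(R)$, and $|\hat J_i'(e)|\le(1+j/B)b_e$ on $E(R)$.
\item $U_i'$ has the given value at the first face of each segment.
\item For every face $f$ of a segment, the signed sum of $\hat J_i'$ over the edges of $E(R)$ that the segment crosses before $f$ has absolute value at most $\rho(f)/2$.
\end{enumerate}
Among these flows we fix one that minimizes $\sum_{e\text{ active}}c_e(\hat J_i'(e))$. If there is none, the step is discarded. All constraints bound differences of $U_i'$, and the bounds can be rounded to $\tau\Z$. The objective is separable and convex in such differences, with breakpoints in $\tau\Z$. By total unimodularity, linear programming finds an optimum with values in $\tau\Z$. All values are at most $\Delta^{O(1)}$, so the steps can be listed in time $2^{B^{O(1)}}$.

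\begin{definition}
A {\em dissection} is a binary tree of regions whose leaves are single vertices. The root is all of $G$, with flows $\hat J_i$ routed on a fixed spanning tree. Each inner node chooses a step. Its children are the two parts, and both receive the flows $\hat J_i'$.
\end{definition}

The depth is less than $B$. Each edge is cut at exactly one node, and its flow values do not change below that node. These values form the {\em final flows}. At each vertex they agree with the flows of the corresponding leaf, so they satisfy $\partial J_i=P_i-P_0$.

An object is {\em split} at a node if its body lies in the region and meets both parts. Every object is split at exactly one node. A relaxed solution {\em fits} the dissection if its flows are the final flows and at most $K^3$ of its objects are split at each node.

\begin{proof}[of Theorem \ref{thm:search}]
We use recursion. A call receives $R$, $j$, $\hat J$, the objects split at its ancestors, and a budget of sites in $R$. For each vertex at which one of these objects draws, it also receives the number of particles that $R$ has to supply.

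If $|R|\ge2$, enumerate a step, at most $K^3$ objects split by it, and all divisions of the budget and the supplies between the two parts. Charge the terms of the value that belong to the new objects. Also charge the residuals on the edges between the parts. They are known, since every object that contains such an edge has been chosen. Solve the two parts independently.

At a leaf $\{v\}$, all objects whose bodies contain $v$ are known. Make $v$ a site if the budget is positive, and check that it is one if an object uses it. Check the requests at $v$. Check that the supplies total at most $P_0(v)$ and respect the drawing distances. Park the remaining particles as cheaply as possible, or reject if they cannot be parked.

The accepted choices are the relaxed solutions that fit a dissection, with particles parked optimally, and the charges add up to their values. An object is described by $B^{O(1)}$ bits. A call thus has $2^{B^{O(1)}}$ choices, and the depth is less than $B$. \qed
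\end{proof}

\section{A Relaxed Solution That Fits a Dissection}\label{sec:fit}

It remains to prove Theorem \ref{thm:fit}. We first turn an optimal measure into objects, none of which passes through much more mass than its own. We then choose a dissection. Finally, we remove a cheap set of objects so that few are split at each node.

\subsection{Objects from an Optimal Measure}

Take an optimal measure with sites in the convex hull of the input, and round them to a set $C^*$ of vertices. This adds $O(\Phi/\sqrt K)$ to its cost. Match each particle $x$ of $P_0$ to a particle $x^*$ of this measure by an optimal matching. Optimal plans with entries in $\Z/\Delta$ send $x^*$ to probability measures $\pi_{i,x}$ with $\sum_x\pi_{i,x}=P_i$. Put $\pi_{0,x}=\delta_x$ and
\[ \ell_x^2=\eta^{-2}+\sum_{i=0}^m\int|z-x^*|^2\,d\pi_{i,x}(z),\qquad d_x=4+\dist(x,C^*). \]
Then $\sum\ell_x^2\lesssim\Phi$ and $\sum d_x^2\lesssim\Phi$. Let $r_x$ be the largest scale not above $\eta\ell_x$.

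{\em Routes.} A {\em ray} is a triple $(x,i,z)$ of positive mass $\pi_{i,x}(z)$. Its length is $l=|z-x^*|$. It is {\em short} if $l\le\ell_x/\eta^2$, and then its scale is $r=r_x$. Otherwise it is {\em long}, and $r$ is the largest scale not above $\eta l$. The long rays of $x$ have total mass at most $\eta^4$, and their scales exceed $\ell_x$. Moreover,
\begin{equation}\label{eq:rays}
\sum_{\text{rays}}\text{mass}\cdot r(l+r)\lesssim\eta\Phi .
\end{equation}
The route of a ray has three parts. It {\em ascends} from $\fl{x^*}{r_x}$ to $\fl{x^*}r$ along the paths $[\fl{x^*}s,\fl{x^*}{2s}]$. It then follows its {\em arm} $[\fl{x^*}r,\fl zr]$. Finally it {\em descends} to $z$ along the paths $[\fl z{2s},\fl zs]$. Let $J_i^0$ be the flow of the rays of color $i$ minus the flow of the rays of color $0$. Then $\partial J_i^0=P_i-P_0$.

{\em Bundles.} The short rays of all particles with the same $r_x$ and the same $\fl{x^*}{r_x}$ form a {\em short bundle}. Its {\em nominal mass} $\bar a$ is the number of these particles. The long rays with the same color, scale, and arm form a {\em long bundle}, whose nominal mass is their total mass. Within a bundle we merge equal arms of the same color.

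For a bundle of scale $r$, an $r$-vertex $v$ is {\em heavy} if $\bar a\le\delta\mu(v,4r)$, and {\em light} otherwise. Cut the arms at their heavy vertices. Drop every resulting section that is a single $r$-edge with two heavy ends. The other sections become objects, which we call {\em pieces}.
\begin{itemize}
\item If a short bundle starts at a light vertex $u$, the first sections of all its arms, including arms of length zero, form one star with hub $u$. It uses the site $x^*$ of one of its particles.
\item Any other section $[v,v']$ of color $i\ge1$ and positive length becomes a link.
\item Any other section $[v,v']$ of color $0$, positive length, and mass $t$ becomes a star with hub $v$, $\alpha_0=t\delta_{v'}$, and $\alpha_i=t\delta_v$ for $i\ge1$. Its hub is heavy, and it makes a request there.
\end{itemize}
At a heavy vertex of $\supp(\alpha_0)$, a star makes a request. A light one is the end $\fl xr$ of an arm, and the star draws the particles of that arm. Particles that are not drawn are {\em loose}. Every piece inherits the nominal mass of its bundle.

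Arms of scale $r$ have length $O(r/\eta^3)$. By the choice of $\Theta$, each vertex therefore lies on at most $\Theta$ arms and in at most $\Theta$ bodies of pieces. The requests at a heavy $(v,r)$ total at most $2\Theta\delta\mu(v,4r)$. The only other requests are at the starts of long bundles. Their particles are within distance $2r$, so they total at most $\eta^4\mu(v,4r)$. The rule on requests is satisfied.

\begin{lemma}\label{lm:init}
For the pieces and the flows $J_i^0$, we have $T_0\lesssim\Phi$, and each of
\[ \sum_{i\ge1}\lambda_iT_i-\OPT,\qquad\sum_{\text{pieces}}ar^2,\qquad\sum_{i,e}c_e(g_i(e)),\qquad\sum_{x\text{ loose}}d_x^2 \]
is $\lesssim\eta\Phi$.
\end{lemma}

\begin{proof}
An arm is monotone in both coordinates. The squared displacements of its sections thus sum to at most its own squared displacement, which is at most $(l+2r)^2$. It has $O(l/r+1)$ sections. With (\ref{eq:rays}), this bounds the $T_i$ and $\sum ar^2$.

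The residuals consist of descents, dropped sections, and ascents. By (\ref{eq:c}), we may treat each kind and each scale separately. At scale $s$, the descents put flow at most $\mu(e,2s)$ on an edge $e$. The dropped sections put at most $\Theta\delta\mu(e,8s)$ on it. The ascents with $s\ge\ell_x$ put at most $\mu(e,4s)$ on it. By (\ref{eq:up}) with $\theta=8$, each of these costs $O(s^2)$ per unit of mass and $s$-edge, and (\ref{eq:rays}) applies. For the ascents with $r_x\le s<\ell_x$, use $\theta=8/\eta$. They cost $O(\eta^{-3}\cdot\eta^4\ell_x^2)$ for the particle $x$.

A particle is loose when $\fl x{r_x}$ is heavy. Place its mass there and apply Lemma \ref{lm:spread} with $\beta=\Theta\delta$. As $d_x$ is $1$-Lipschitz in $x$, the last sum is $\lesssim\sum r_x^2+\Theta\delta\Phi$. \qed
\end{proof}

{\em Sinks.} We prepare stars that can collect loose particles. For each particle $x$, let $Z(x)$ be the cell containing $x$ whose side $s$ satisfies $d_x/8<s\le d_x/4$. For each such cell $Z$ that is not minor, introduce one {\em sink}. It has scale $r(Z)$, hub $u(Z)$, nominal mass $\bar a=P_0(Z)$, and as its body the square of radius $r(Z)$ around the hub. This square contains all particles of $Z$ and their nearest sites in $C^*$. Every $x'\in Z$ has $d_{x'}\ge s$, so $\sum\bar ar^2\lesssim\Phi$ over the sinks. Until Section \ref{sec:remove}, an object is a piece or a sink.

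By construction, every point of the frame of an object is within distance $r$ of a vertex $v$ with
\begin{equation}\label{eq:light}
\mu(v,4r)<\bar a/\delta .
\end{equation}

Let $w_e^0$ be the total nominal mass of the objects with $e$ in their frames. Every contribution to $w_e^0$ or to $|J_i^0(e)|$ comes from an $r$-edge through $e$, for some $r$. It is made on behalf of mass of $\mu$ within distance $O(r/\eta^3)$, and each unit of mass is counted $\eta^{-O(1)}$ times. The total contribution $t_r(e)$ at scale $r$ therefore satisfies
\begin{equation}\label{eq:load}
t_r(e)\le\Theta\mu(e,\Theta r),\qquad\sum_{e,r}r\,t_r(e)\le\Theta\Phi .
\end{equation}
The second bound uses (\ref{eq:rays}) and the estimate for the sinks. In particular, $|J_i^0(e)|\le b_e$ and $\tau+w_e^0\le b_e$.

{\em Prices.} The {\em price} of a piece is $\bar ar^2$ plus the sum of $d_x^2$ over the particles it draws. The price of a site of $C^*$ is the total price of the pieces that use it. Pad $C^*$ with dummy sites of price zero to exactly $N$ sites.

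Assign every site $p$ of $P_0$ to a nearest true site $c(p)\in C^*$. A site $c$ that receives $t\ge1$ sites forms a {\em group} with $t-1$ sites that receive none. Since $P_0$ has at most $N$ sites, the groups can be chosen disjoint. Each $p$ with $c(p)=c$ gets $2/t$ times the price of this group. The price of a sink is the total price of the sites of $P_0$ in its cell. The prices of all objects sum to $\lesssim\Theta\Phi$.

\subsection{Choice of the Dissection}

For an object of scale $r$, put $s=\max(1,r/\Theta)$. In every square of the grid of spacing $s$ that has an edge of the frame on its boundary, choose one face as a {\em marker}. An object has $\Theta^{O(1)}$ markers.

\begin{lemma}\label{lm:marker}
With dual lengths $\gamma_e\le b_e$, each face incident to an edge of the frame is at distance at most $\bar a/\delta^2$ from a marker.
\end{lemma}

\begin{proof}
Join the face to the marker of its square by one horizontal and one vertical dual path. The edges crossed are interior to the square. They lie on $r'$-lines only for $r'<s$, and then $\Theta r'<r$. For each $r'$, a point is counted in $O(\Theta)$ of the terms $\mu(e,\Theta r')$ along the two paths. Every point counted is within distance $4r$ of the vertex $v$ in (\ref{eq:light}). The length is thus at most $O(B\Theta^2)\bar a/\delta+2\Delta\Theta\tau$. As $\bar a\ge1/\Delta$, the claim follows. \qed
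\end{proof}

We choose the steps from the root down. At a node $(R,j,\hat J)$ we maintain {\em hidden flows} $J_i$ such that
\begin{equation}\label{eq:inv}
\partial J_i=P_i-P_0,\quad J_i=\hat J_i\text{ outside }E(R),\quad|J_i(e)|\le(1+j/B)b_e\text{ on }E(R).
\end{equation}
At the root, $J_i=J_i^0$. Put $w_e=\tau+w_e^0+\sum_i|J_i(e)|$ on $E(R)$. Let $q_f$ be the sum of $c_e(w_e)$ over the edges of $E(R)$ on $f$, plus the prices of the objects that have their body in $R$ and a marker at $f$. The {\em volume} of the node is $\sum_fq_f$.

Let $V\ge\tau$ be the least power of two that is at least the volume. We check below that $V\le\Delta^3$. Then $(w,q)\in\mathcal Y(R,V)$, and we choose a separator that satisfies (\ref{eq:good}). An object split at this node is {\em lost} if it has a marker in $\supp\rho$.

\begin{lemma}\label{lm:few}
The objects lost at the node have total price at most $V/\sqrt K$. At most $K^3$ other objects are split there.
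\end{lemma}

\begin{proof}
The first claim follows from (\ref{eq:good}). The number of bodies that contain a special edge is $\lesssim\Theta K$. Consider any other split object that is not lost. Its frame is connected, so by part 3 of Lemma \ref{lm:sep} it has an edge $e$ between the two parts. By part 2, $e$ lies on a spoke. Since $\rho$ vanishes at the markers, Lemma \ref{lm:marker} gives $\rho_e\le\bar a/\delta^2$. The object thus contributes at least $\delta^2$ to $w_e/\rho_e$. By (\ref{eq:good}), there are at most $K^2/\delta^2$ such objects. \qed
\end{proof}

The next lemma makes the hidden flows agree with computable ones on the cut.

\begin{lemma}\label{lm:trunc}
There are signatures, with resulting flows $\hat J_i'$, and there are flows $J_i'$ with $\partial J_i'=P_i-P_0$, such that
\begin{enumerate}
\item $J_i'=\hat J_i'$ on the edges between the two parts, and $J_i'=J_i$ on all edges that are not active;
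\item $|J_i'(e)|\le(1+(j+1)/B)b_e$ on $E(R)$;
\item $\sum_{e\text{ active}}\big(c_e(J_i(e))+c_e(J_i'(e))\big)=O(V/\sqrt K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $J_i=\hat J_i+\nabla^\perp U_i$. Walk along each spoke from its root. Start a new segment at a face $f$ whenever the signed sum of $J_i$, over the edges of $E(R)$ crossed since the last start, exceeds $\rho(f)/2$ in absolute value. As $\rho$ is nondecreasing, these edges contribute more than $1/2$ to $\sum w_e/\rho_e$. By (\ref{eq:good}), there are at most $3K^2$ segments. Record $U_i$ at their first faces.

For this signature $J_i$ itself satisfies the constraints of the step. Hence $\hat J_i'$ exists, and
\[ \sum_{e\text{ active}}c_e(\hat J_i'(e))\le\sum_{e\text{ active}}c_e(J_i(e))\le q(\supp\rho)\le V/\sqrt K . \]
The function $U=U_i-U_i'$ satisfies $J_i-\hat J_i'=\nabla^\perp U$. The constraints give $|U|\le\rho$ on all spokes. Define
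\[ \bar U=\mathrm{median}(-\rho,U,\rho),\qquad J_i'=J_i-\nabla^\perp\bar U . \]
Both faces of an edge between the parts lie on spokes, where $\bar U=U$. So $J_i'=\hat J_i'$ on such an edge. Across an edge outside $E(R)$, neither $U$ nor $\rho$ changes. At an inactive edge of $E(R)$, $\bar U$ vanishes on both sides. This proves 1.

The median is monotone and commutes with adding a constant. Its change across $e$ therefore lies between the least and the greatest change of its arguments. Consequently,
\[ |J_i'(e)|\le\max\big(|\hat J_i'(e)|,\ |J_i(e)|+\gamma_e\big). \]
Claims 2 and 3 now follow from (\ref{eq:c}) and the bounds on $\gamma$ in Lemma \ref{lm:list}. \qed
\end{proof}

For a child $R'$, take as hidden flows $J_i'$ on $E(R')$ and $\hat J_i'$ elsewhere. They agree with $J_i'$ at every vertex of $R'$ and with $\hat J_i'$ at every other vertex. Thus (\ref{eq:inv}) holds again.

If $E(R)$ is empty, the volume is zero and nothing is changed or lost. Otherwise the volume is at least $\tau$, so $V$ is at most twice the volume. The values $w_e$ change only on active edges. By Lemma \ref{lm:trunc} and (\ref{eq:c}), the volumes of the children sum to at most $1+B^{O(1)}/\sqrt K$ times the volume of the parent. The total volume at any depth is hence at most twice that of the root. By (\ref{eq:up}) and (\ref{eq:load}), this is $\Theta^{O(1)}\Phi$. In particular $V\le\Delta^3$ throughout, and
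\begin{equation}\label{eq:total}
\sum_{\text{nodes with }E(R)\ne\emptyset}V/\sqrt K\le\Phi/K^{1/3}.
\end{equation}

Let $J_i^1$ be the final flows. They differ from $J_i^0$ only on edges that were active at some node. At the first such node the hidden flow is $J_i^0(e)$, and after the last one it is $J_i^1(e)$. Lemma \ref{lm:trunc} and (\ref{eq:total}) give
\begin{equation}\label{eq:final}
\sum_{i,e}c_e\big(J_i^1(e)-J_i^0(e)\big)\lesssim\Phi/K^{1/3}.
\end{equation}

\subsection{Removal of the Lost Objects}\label{sec:remove}

\begin{proof}[of Theorem \ref{thm:fit}]
By Lemma \ref{lm:few} and (\ref{eq:total}), the lost objects have total price at most $\Phi/K^{1/3}$. For every lost sink, open all sites of $P_0$ in its cell. Suppose that $h$ of the $t$ sites assigned to $c\in C^*$ are opened. If $h<t$, close the $h$ cheapest sites other than $c$ in the group of $c$. If $h=t$, close the whole group. In both cases we close at most $2h/t$ times the price of the group. At most $N$ sites are now open. For every site $p$ of $P_0$, at least one of $p$ and $c(p)$ is open.

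Remove the lost pieces and the pieces that use a closed site. Their total price is at most $2\Phi/K^{1/3}$. The particles they drew become loose.

Consider a loose particle $x$. If $Z(x)$ is minor, park $x$ there. If the sink of $Z(x)$ is lost, park $x$ at radius $0$. Otherwise let this sink draw $x$. A sink that draws $a\ge1$ particles becomes a star with all $\alpha_i=a\delta_{u(Z)}$. It uses whichever of $p$ and $c(p)$ is open, for some site $p$ of $P_0$ in its cell. All other sinks are omitted. In each case $x$ adds $O(d_x^2)$ to $E$ and nothing to the $T_i$ or to the requests.

With the flows $J_i^1$, this is a relaxed solution. It fits the dissection by Lemma \ref{lm:few}. Its residual is the sum of the initial residual, the change $J_i^1-J_i^0$, and the flows of the removed pieces. The first two are bounded by Lemma \ref{lm:init} and (\ref{eq:final}). By (\ref{eq:up}) and (\ref{eq:load}), the third costs at most $\Theta^{O(1)}$ times the price of these pieces. Their price also bounds $\sum d_x^2$ over the newly loose particles. Altogether $E\lesssim\eta\Phi$. By Lemma \ref{lm:init}, the value is at most
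\[ \OPT+B^{O(1)}\big(\eta+1/\kappa+\kappa\eta\big)\Phi\le\OPT+\varepsilon\Phi . \]
This completes the proof. \qed
\end{proof}

\section{Further Open Questions}\label{sec:open}

Our scheme is quasi-polynomial, with exponents far too large for practical use. We do not know whether IBP has a polynomial-time scheme, even for the three-measure instances of \cite{bp}. Every level of a dissection loses a share of the whole cost. A polynomial bound would seem to require that different levels be charged to different parts of it.

The exponent also grows with $m$, because every color has its own signature. It would be enough to show that, in the plane, polylogarithmically many reweighted input measures approximate $\phi$ on all feasible measures of moderate cost. If such a subset can be found efficiently, Theorem \ref{thm:main} gives a quasi-polynomial scheme for any number of measures.

\begin{thebibliography}{99}
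\bibitem{ahw} A. Adamaszek, S. Har-Peled, A. Wiese. Approximation schemes for independent set and sparse subsets of polygons. J. ACM 66, 2019.
\bibitem{ac} M. Agueh, G. Carlier. Barycenters in the Wasserstein space. SIAM J. Math. Anal. 43, 2011.
\bibitem{ab1} J. Altschuler, E. Boix-Adser\`a. Wasserstein barycenters can be computed in polynomial time in fixed dimension. J. Mach. Learn. Res. 22, 2021.
\bibitem{ab2} J. Altschuler, E. Boix-Adser\`a. Wasserstein barycenters are NP-hard to compute. SIAM J. Math. Data Sci. 4, 2022.
\bibitem{abm} E. Anderes, S. Borgwardt, J. Miller. Discrete Wasserstein barycenters: optimal transport for discrete data. Math. Methods Oper. Res. 84, 2016.
\bibitem{arr} S. Arora, P. Raghavan, S. Rao. Approximation schemes for Euclidean $k$-medians and related problems. STOC 1998.
\bibitem{arya} V. Arya et al. Local search heuristics for $k$-median and facility location problems. SIAM J. Comput. 33, 2004.
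\bibitem{bercea} I. Bercea et al. On the cost of essentially fair clusterings. APPROX 2019.
\bibitem{bfls} M. B\"ohm, A. Fazzone, S. Leonardi, C. Schwiegelshohn. Fair clustering with multiple colors. arXiv:2002.07892.
\bibitem{bp} S. Borgwardt, S. Patterson. On the computational complexity of finding a sparse Wasserstein barycenter. J. Comb. Optim. 41, 2021.
\bibitem{cmsd} K. Cheng, G. Mo, S. Song, H. Ding. A $(3+\epsilon)$-approximation for fair $k$-means and a matching lower bound. arXiv:2609.07974.
\bibitem{ca} V. Cohen-Addad. Approximation schemes for capacitated clustering in doubling metrics. SODA 2020.
\bibitem{cfs} V. Cohen-Addad, A. E. Feldmann, D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. J. ACM 68, 2021.
\bibitem{clpp} V. Cohen-Addad, H. Le, M. Pilipczuk, M. Pilipczuk. Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. FOCS 2023.
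\bibitem{cd} M. Cuturi, A. Doucet. Fast computation of Wasserstein barycenters. ICML 2014.
\bibitem{cygan} M. Cygan et al. Parameterized Algorithms. Springer, 2015.
\bibitem{hassin} R. Hassin. Maximum flow in $(s,t)$ planar networks. Inform. Process. Lett. 13, 1981.
\bibitem{ktk} M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. 20, 1980.
\bibitem{km} Y. Kuroki, T. Matsui. An approximation algorithm for multidimensional assignment problems minimizing the sum of squared errors. Discrete Appl. Math. 157, 2009.
\bibitem{mp} D. Marx, M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. ESA 2015.
\bibitem{minty} G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 1962.
\bibitem{moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. Bull. Soc. Math. France 93, 1965.
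\bibitem{plw} M. Pilipczuk, E. J. van Leeuwen, A. Wiese. Quasi-polynomial time approximation schemes for packing and covering problems in planar graphs. arXiv:1807.07626.
\bibitem{smyd} S. Song, G. Mo, Q. Yang, H. Ding. Relax and merge: a simple yet effective framework for solving fair $k$-means and $k$-sparse Wasserstein barycenter problems. arXiv:2411.01115.
\bibitem{wfw} D. Wu, Q. Feng, J. Wang. New approximation algorithms for fair $k$-median problem. arXiv:2202.06259.
\end{thebibliography}

\end{document}
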